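# A joint-spectral-radius law for sequential identification in linear switching control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown partially-observed linear system belongs to a finite collection of models, each with its own stabilizing controller. A supervisor switches among these controllers and must name the true model with error probability at most $\delta$. Existing guarantees grow linearly in $\log(1/\delta)$ and treat instability as an obstacle. We ask how quickly the supervisor can finish if it may destabilize the loop on purpose. For almost every collection in which the closed loops of the true plant have joint spectral radius $\hat\rho>1$, we show that the optimal expected time is
$$\frac{\log\log(1/\delta)}{2\log\hat\rho}+O(1),$$
and that it is attained with signal energy of the smallest possible order. For arbitrary collections, we characterize when a doubly logarithmic time is possible and determine its exact leading constant. This requires a max–min version of the Berger–Wang theorem, which we prove without invertibility or irreducibility assumptions. The speed-up can occur even when every controller stabilizes every model, and whether it occurs is undecidable.

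## 1 Introduction

When a system is identified in closed loop, the controller determines how informative the data are. In switching control the available controllers are fixed in advance, so the experiment consists only of the order in which they are applied. In this work, we determine the best such experiment at high confidence.

We use the setting of Sun and Jadbabaie [1]. The plant is one of $N\ge2$ known models
$$x_{t+1}=A_ix_t+B_ia_t+w_t,\qquad y_t=C_ix_t+\eta_t,$$
with $x_t\in\mathbb R^{d_x}$, $a_t\in\mathbb R^{d_u}$ and $y_t\in\mathbb R^{d_y}$. A switching signal $p_t\in[N]$ drives the multi-controller
$$\check x_{t+1}=F_{p_t}\check x_t+G_{p_t}y_t,\qquad a_t=H_{p_t}\check x_t+K_{p_t}y_t+u_t,\qquad \check x_1=0 .$$
Static controllers, which have no state $\check x$, are allowed. The initial state is $x_1\sim\mathcal N(0,I)$. The noises $w_t,\eta_t$ and the exploratory input $u_t$ are centered isotropic Gaussians with variances $\sigma_w^2,\sigma_\eta^2,\sigma_u^2>0$. All these variables are independent. With plant $i$ and controller $p$, the state $s_t=(x_t,\check x_t)$ has transition matrix
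$$\widetilde A_i^{(p)}=\begin{bmatrix}A_i+B_iK_pC_i&B_iH_p\\ G_pC_i&F_p\end{bmatrix}.$$

The algorithm of [1] first discards destabilizing controllers and then estimates Markov parameters in a stable loop. It takes $\widetilde O(N^2d_x+Nd_x\log(1/\delta))$ steps. The data from unstable loops are not used for estimation, because the residuals of that regression are unbounded there.

A bank of observers behaves differently. The prediction error of the true model is unaffected by instability, while the errors of wrong models can grow with the state. This suggests a question that does not seem to have been studied: *what is the shortest identification time when instability created by switching is used as a resource?*

**Contributions.**

1) In Section 3, we reduce identification to making the prediction errors of all wrong models large along one trajectory.

2) In Section 4.1, we prove that the best common growth rate of several outputs of a switched system exists as a limit, and that piecewise periodic signals approach it (Theorem 5).

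3) In Section 4.2, we show that this rate gives the exact constant in front of $\log\log(1/\delta)$ for every collection (Theorem 7), and we characterize when it is positive (Theorem 8). For generic collections with $\hat\rho>1$, our upper and lower bounds differ by a bounded number of steps (Theorem 9).

4) In Section 4.3, we draw consequences for supervisory control. In particular, the speed-up is impossible under a fixed deadline.

### 1.1 Notations

We write $L=\log(1/\delta)$ and always take $\delta$ sufficiently small. The collection of models and controllers is fixed. Unsubscripted constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on it and on the noise levels. They do not depend on $\delta$, on time, or on the switching rule.

A *word* is a finite sequence $v=v_1\cdots v_n$ over $[N]$, of length $|v|=n$. Given matrices $X_1,\dots,X_N$, we put $X(v)=X_{v_n}\cdots X_{v_1}$. Their *joint spectral radius* is
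$$\hat\rho=\lim_n\max_{|v|=n}\|X(v)\|^{1/n}=\inf_n\max_{|v|=n}\|X(v)\|^{1/n}.$$
The family is *irreducible* if it has no common invariant subspace other than $\{0\}$ and the whole space. We write $\hat\rho_i$ for the joint spectral radius of $\{\widetilde A_i^{(p)}\}_p$, and $\rho(X)$ for the ordinary spectral radius. A matrix is *stable* if $\rho(X)<1$.

### 1.2 Literature Review

Supervision by a bank of estimators is classical [4, 5]. The finite-time bound of [1] was improved to $O(N\log(N/\delta))$ episodes in [2], and then to $O(\alpha\log(N/\delta))$ episodes in [3], where $\alpha$ is the independence number of an information graph. These works optimize the dependence on $N$ at a fixed horizon. We optimize the dependence on $\delta$ of the expected stopping time.

For fully observed systems, identification from a finite set is studied in [6, 7]. The closest of these is [7], which combines input design with a likelihood-ratio stopping rule like ours. Its upper bounds are linear in $\log(1/\delta)$, and its Remark 4.1 notes that the gap to the lower bound widens for unstable systems. Least squares for unstable systems is analyzed in [8, 9].

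It has long been known that one explosive autoregression accumulates information geometrically [10], and uncontrolled sequential tests with superlinear information growth are treated in [11]. A double logarithm for a single fixed explosive loop is therefore to be expected. Our contribution is the optimum over all switching strategies. Experimenting as if the most likely hypothesis were true is Chernoff's idea [12]. See [13] for controlled Markov observations, where the optimal time is of order $\log(1/\delta)$.

Berger and Wang [14] showed that periodic products approach the joint spectral radius. For invertible matrices, several growth rates are treated simultaneously by Kalinin [15] and by Breuillard and Sert [16]. We need singular matrices and individual entries of products, which can cancel. Our proof builds on an ergodic theorem of Morris [17].

## 2 Mathematical Preliminaries

Our first tool is a standard Gaussian anti-concentration bound.

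**Lemma 1.** *Let $g\sim\mathcal N(0,I)$. For every vector $b$, matrix $X\ne0$ and $\theta,x>0$,*
$$\mathbb E\,e^{-\theta\|b+Xg\|^2}\le(1+2\theta\|X\|_F^2)^{-1/2},\qquad \Pr(\|b+Xg\|^2\le x)\le e\sqrt x/\|X\|_F .$$

*Proof.* In one dimension, $\mathbb E e^{-\theta(b+\sigma g)^2}\le(1+2\theta\sigma^2)^{-1/2}$. Multiply over the singular values of $X$. For the second bound, apply Markov's inequality with $\theta=1/x$. ∎

Next we recall two facts about matrix products.

**Proposition 2** ([18, 19]; see also [20]). *Let $X_1,\dots,X_N$ be real $d\times d$ matrices.*

*(a) If they are irreducible, some norm $|\cdot|_*$ satisfies $\max_p|X_ps|_*=\hat\rho\,|s|_*$ for all $s$.*

*(b) If $\hat\rho\le1$, then $\|X(v)\|\le C(1+|v|)^{d-1}$ for all $v$.*

Finally, along typical sequences the spectral radius of a product catches up with its norm infinitely often.

**Proposition 3** (Theorem 1.5 in the arXiv version of [17]). *Let $S$ be a measure-preserving map of a probability space. Let $\Phi$ be a measurable function into real square matrices with $\log^+\|\Phi\|$ integrable, and put $\Phi_n(\omega)=\Phi(S^{n-1}\omega)\cdots\Phi(\omega)$. Then almost surely*
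$$\limsup_n\tfrac1n\log\rho(\Phi_n)=\lim_n\tfrac1n\log\|\Phi_n\| .$$

## 3 Linear System Identification

### 3.1 Problem setup

Our only standing assumption is the following.

**Assumption 1.** Each matched loop $\widetilde A_i^{(i)}$ is stable, and the sequences $(C_iA_i^{h-1}B_i)_{h\ge1}$ are pairwise distinct.

Let $\mathcal F_t$ be generated by $(y_n,a_n)_{n\le t}$ and an independent random seed. A *strategy* consists of a switching rule in which $p_t$ is $\mathcal F_{t-1}$-measurable, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable answer $\hat\imath$. No dwell time is imposed. For the analysis, we let the switching rule continue after $\tau$.

Write $\Pr_i$ for the law under plant $i$. A strategy is *$\delta$-correct* if $\Pr_i(\tau<\infty,\ \hat\imath=i)\ge1-\delta$ for all $i$. We study
$$\mathsf T_i(\delta)=\inf\{\mathbb E_i\tau:\ \text{the strategy is $\delta$-correct}\}.$$

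An unobservable eigenvalue of $(C_k,A_k)$ is also an eigenvalue of $\widetilde A_k^{(k)}$. Hence $(C_k,A_k)$ is detectable, and we fix $J_k$ with $A_k-J_kC_k$ stable. The multi-estimator starts from $\hat x^k_1=0$ and computes
$$r_t^k=y_t-C_k\hat x_t^k,\qquad \hat x_{t+1}^k=A_k\hat x_t^k+B_ka_t+J_kr_t^k,\qquad R_k(t)=\sum_{n\le t}\|r_n^k\|^2 .$$

Put $\xi_0=x_1$ and $\xi_t=(w_t/\sigma_w,\eta_t/\sigma_\eta,u_t/\sigma_u)$. The chi-square tail bound gives
$$\Pr(\|\xi_{0:t}\|^2>Ct)\le e^{-t}\qquad(t\ge1).\tag{1}$$
Under plant $i$, the vector $z_t=(s_t,\hat x_t^k)$ follows the *pair system*
$$z_1=(\xi_0,0,0),\qquad z_{t+1}=M_{p_t}z_t+E_{p_t}\xi_t,\qquad r_t^k=\mathcal Oz_t+\eta_t .\tag{2}$$
Here $\mathcal O=[C_i,0,-C_k]$. The matrix $M_p$ is block lower triangular, with diagonal blocks $\widetilde A_i^{(p)}$ and $A_k-J_kC_k$, and
$$E_p\xi=\big(w+B_i(K_p\eta+u),\ \ G_p\eta,\ \ B_k(K_p\eta+u)+J_k\eta\big).$$

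Unrolling (2) gives $r^k_{1:t}=\mathcal T_{ik}(p_1\cdots p_t)\,\xi_{0:t}$ for a matrix that depends only on the word played. Define
$$D_{ik}(v)=\|\mathcal T_{ik}(v)\|_F^2 .$$
This is $\mathbb E_iR_k(|v|)$ when the fixed word $v$ is played. For every switching rule, including adaptive ones, we have pathwise
$$R_k(t)\le D_{ik}(p_1\cdots p_t)\,\|\xi_{0:t}\|^2 .\tag{3}$$

The process noise also acts as a fresh initial state. If a fixed word $v$ is played from time $n+1\ge2$, then
$$r^k_{n+1:n+|v|}=b+\mathcal T_{ik}(v)\,(w_n,\xi_{n+1},\dots,\xi_{n+|v|}),\tag{4}$$
where $b$ is independent of the displayed noise. Consequently, for all words $\alpha,v,\beta$,
$$D_{ik}(\alpha v\beta)\ge\min(1,\sigma_w^2)\,D_{ik}(v).\tag{5}$$

### 3.2 Sequential identification from a finite collection

Under plant $k$, the vector $r^k_{1:t}$ is centered Gaussian, and its covariance $\Sigma_{k,t}$ does not depend on the switching rule. We use the weighted least-square scores
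$$\ell_k(t)=\tfrac12(r^k_{1:t})^\top\Sigma_{k,t}^{-1}r^k_{1:t}+\tfrac12\log\det\Sigma_{k,t},\qquad\Lambda_{ik}(t)=\ell_k(t)-\ell_i(t).$$
A Kalman filter computes each score recursively.

**Proposition 4.** *The following hold for every switching rule and all $i\ne k$.*

*(a) The density of $\Pr_i$ with respect to $\Pr_k$ on $\mathcal F_t$ is $e^{\Lambda_{ik}(t)}$. Under plant $i$,*
$$cR_k(t)-C\|\xi_{0:t}\|^2-Ct\ \le\ \Lambda_{ik}(t)\ \le\ C(R_k(t)+t).$$

*(b) $\mathbb E_i\,e^{-\Lambda_{ik}(t)/4}\le Ce^{-ct}$.*

*(c) For a $\delta$-correct strategy, with $\Pr_i$-probability at least $1-N\sqrt\delta$, we have $\tau<\infty$ and $\tau+\min_{k\ne i}R_k(\tau)\ge cL$.*

By (b), the true model takes the lead for good after a bounded expected time, whether or not the loop is stable. The remaining time is spent confirming it. By (a) and (c), quick confirmation amounts to driving every wrong model's squared error to order $L$.

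*Proof sketch.* The eigenvalues of $\Sigma_{k,t}$ are bounded above and below uniformly in $t$, which gives (a). Part (b) is the standard Hellinger supermartingale argument, with the exploratory input separating the predictions. Part (c) is a change of measure. Appendix A gives the details.

## 4 Algorithm for identification in switching control

### 4.1 Refuting all wrong models at once

A word that exposes one wrong model may destroy the state needed to expose another. The relevant rate is therefore
$$\Gamma_i=\lim_{n\to\infty}\frac1n\,\max_{|v|=n}\ \min_{k\ne i}\ \log D_{ik}(v).\tag{6}$$
The usual submultiplicativity argument does not apply to this expression. The next theorem shows that the limit nevertheless exists.

**Theorem 5.** *Let $X_1,\dots,X_N$ be real $d\times d$ matrices, let $b,c_1,\dots,c_q\in\mathbb R^d$, and put $f_k(v)=c_k^\top X(v)b$. Then*
$$\Gamma=\lim_{n\to\infty}\frac1n\max_{|v|\le n}\min_{k\le q}\log^+|f_k(v)|$$
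*exists. Moreover, for each $0<\gamma<\Gamma$ there are fixed words $\beta_1,\dots,\beta_l$ with the following property. For every large $n$, some word $\beta_1^{n_1}\cdots\beta_l^{n_l}$ of length at most $n$ satisfies $\min_k|f_k|\ge e^{\gamma n}$.*

To apply this to (6), let $Z$ be the covariance of $z_t$ under a fixed word. Appending the letter $p$ performs the update
$$(Z,D,1)\mapsto\big(M_pZM_p^\top+E_pE_p^\top,\ \ D+\operatorname{tr}(\mathcal OZ\mathcal O^\top)+d_y\sigma_\eta^2,\ \ 1\big),$$
which is linear in $(Z,D,1)$. Stacking over $k$ puts the $D_{ik}$ in the form required by Theorem 5. They increase under extension and are at least $\sigma_\eta^2$ on nonempty words. Thus $\Gamma_i\in[0,\infty)$ is well defined.

*Proof sketch.* Almost all of a long word can be tiled by blocks whose eigenvalues reflect their singular values. We tile one nearly optimal word and repeat each block in place. Every $f_k$ then becomes a linear recurrence sequence with a large characteristic root, and these sequences are large simultaneously. Appendix B gives the details.

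### 4.2 Main algorithm and guarantees

The algorithm stores one infinite switching schedule for each model. It plays the schedule of the current leader and starts over when the leader changes.

> **Algorithm 1** (Sequential identification by switching)
>
> Input: $\delta$ and schedules $\omega^1,\dots,\omega^N\in[N]^{\mathbb N}$. Set $\hat\imath\gets1$ and $n\gets0$. For $t=1,2,\dots$:
>
> 1. Apply controller $p_t=\omega^{\hat\imath}_{t-n}$ and update the scores.
> 2. Let $j$ be the smallest index minimizing $\ell_j(t)$. If $j\ne\hat\imath$, set $\hat\imath\gets j$ and $n\gets t$.
> 3. If $\ell_k(t)-\ell_{\hat\imath}(t)\ge\log(N/\delta)$ for all $k\ne\hat\imath$, stop and return $\hat\imath$.

**Proposition 6.** *For any schedules, Algorithm 1 is $\delta$-correct, and $\Pr_i(\tau>t)\le C\delta^{-1/4}e^{-ct}$. Suppose also that, for an integer $T\ge1$ and some $\kappa>0$,*
$$\min_{k\ne i}D_{ik}(\omega^i_{1:T+m})\ge\kappa(L+T)e^{\kappa m}\qquad\text{for all }m\ge0.\tag{7}$$
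*Then $\Pr_i(\tau>T+m)\le Ce^{-cm}$ for all $m\ge0$, and hence $\mathbb E_i\tau\le T+C$. These constants may depend on $\kappa$, but not on $T$ or on the schedules.*

Thus the algorithm always stops within $O(L)$ steps, both in expectation and with probability $1-\delta$. Condition (7) is deterministic and involves only the $i$th schedule, so the schedules can be optimized separately.

**Theorem 7.** *For every collection satisfying Assumption 1 and every $i$,*
$$\lim_{\delta\to0}\frac{\mathsf T_i(\delta)}{\log\log(1/\delta)}=\frac1{\Gamma_i}\in(0,\infty].$$
*With suitable schedules, Algorithm 1 attains this limit for all $i$ simultaneously.*

*Proof sketch.* By (3), adaptive switching cannot improve the exponential rate. Conversely, concatenating optimal words of doubling lengths gives (7). Appendix C proves both Proposition 6 and Theorem 7.

To determine when $\Gamma_i>0$, we pass to a minimal realization of (2). Let $\mathcal R$ be the smallest subspace that contains the ranges of all $E_p$ and is invariant under all $M_p$. Let
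$$\mathcal U=\{z:\ \mathcal OM(v)z=0\text{ for every word }v,\text{ including the empty word}\}.$$
Define $\rho_{ik}$ as the joint spectral radius of the maps $\overline M_p$ induced on $\mathcal R/(\mathcal R\cap\mathcal U)$. Set $\rho_{ik}=0$ if this space is trivial.

**Theorem 8.** *Let $d$ be the dimension of $z_t$, and let $k$ range over $[N]\setminus\{i\}$.*

*(a) If all $\rho_{ik}>1$, then $\Gamma_i>0$ and*
$$\max_k\frac1{2\log\rho_{ik}}\le\frac1{\Gamma_i}\le\sum_k\frac1{2\log\rho_{ik}}.$$

*(b) If some $\rho_{ik}\le1$, then $\Gamma_i=0$ and $\mathsf T_i(\delta)\ge cL^{1/(2d+1)}$.*

*(c) If some $\rho_{ik}<1$, in particular if $\hat\rho_i<1$, then $\mathsf T_i(\delta)\asymp L$.*

*(d) If $\rho(\widetilde A_i^{(k)})>1$, then $\rho_{ik}\ge\rho(\widetilde A_i^{(k)})$.*

The proof is in Appendix D. The theorem exhibits a gap: the optimal time is either of order $\log\log(1/\delta)$ or at least a power of $\log(1/\delta)$.

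For generic collections, the joint spectral radius of the true plant alone determines the answer.

**Definition 1.** Model $i$ is *regular* if:

- $(C_i,A_i)$ is observable;
- the matrices $\widetilde A_i^{(p)}$ are invertible and form an irreducible family;
- for each $k\ne i$, some $\widetilde A_i^{(p)}$ has an eigenvalue that is not an eigenvalue of $\widetilde A_k^{(p)}$.

We measure the transient by the energy $\mathcal E(t)=\sum_{n\le t}(\|s_n\|^2+\|y_n\|^2+\|a_n\|^2)$.

**Theorem 9.** *In any fixed dimensions, all models are regular for Lebesgue-almost every choice of plants and controllers. If model $i$ is regular and $\hat\rho_i>1$, then*
$$\mathsf T_i(\delta)=\frac{\log\log(1/\delta)}{2\log\hat\rho_i}+O(1).$$
*Algorithm 1 attains this with $\mathcal E(\tau)/L$ bounded in $\Pr_i$-probability as $\delta\to0$. Every $\delta$-correct strategy has $\mathcal E(\tau)\ge cL$ with probability tending to one.*

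Energy of order $L$ is therefore needed in any case. A stable loop spends it over order $L$ steps, while the optimal strategy spends it over order $\log L$ steps. Its peak state is of order at most $\sqrt L$, in probability.

*Proof sketch.* The norm of Proposition 2(a) limits growth to a factor $\hat\rho_i$ per step and also shows how to achieve that factor. We grow the state to size $\sqrt L$. One fixed word then exposes it to all wrong estimators. Appendix E gives the details.

### 4.3 Implications for estimator-based supervisory control

The examples below use static controllers, $C_k=I$ and $J_k=A_k$. In this case $r^k_{t+1}=y_{t+1}-A_ky_t-B_ka_t$.

**Destabilizing controllers help.** The slowest case for [1] is the one in which every mismatched controller gives the true plant spectral radius at least $1+\varepsilon_a$. In that case, Theorems 7 and 8 give
$$\mathsf T_i(\delta)\le(1+o(1))\,\frac{(N-1)\log\log(1/\delta)}{2\log(1+\varepsilon_a)},$$
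without any observability assumption.

Theorem 9 removes the factor $N-1$ generically, but it cannot be removed in general. Take $B_k=I_{N-1}$, $A_N=0$, $A_k=-2e_ke_k^\top$ for $k<N$, and $K_p=-A_p$. Under plant $N$, controller $k<N$ doubles coordinate $k$ and erases the others, while $r^k$ responds only to coordinate $k$ of the state. If $k$ occurs $n_k$ times in $v$, then $D_{Nk}(v)\le C|v|4^{n_k}$. Together with Theorem 8, this gives $1/\Gamma_N=(N-1)/\log4$.

**Switching helps even when every loop is stable.** Take $N=2$, $B_k=I_2$, $A_1=0$, $A_2=I/2$, $K_1=2e_1e_2^\top$ and $K_2=K_1^\top$. All four closed loops are stable. With a fixed controller, $R_2(t)\le C\|\xi_{0:t}\|^2$ under plant 1, so Proposition 4(c) forces order $L$ steps. However, without noise $r^2_{t+1}=-x_t/2$, so $\rho_{12}=\hat\rho_1=2$. Hence $\mathsf T_1(\delta)\sim\log L/\log4$. Fast switching, which a dwell time is designed to prevent, is what makes this gain possible.

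**The gain requires a stopping rule.** The guarantees in [1–3] concern a deadline met with probability $1-\delta$. Such a deadline is never doubly logarithmic.

**Proposition 10.** *Suppose a $\delta$-correct strategy satisfies $\Pr_i(\tau\le t)\ge1-\delta$ for some $i$. Then $t\ge c\sqrt L$. If the controllers are static, or if $\{F_p\}$ has joint spectral radius below one, then $t\ge cL$.*

The reason is that the noise occasionally keeps the outputs near zero; see Appendix F. By Proposition 6, Algorithm 1 meets a deadline of order $L$ while attaining the expected times above.

**The fast regime cannot be recognized algorithmically.**

**Corollary 11.** *For rational data satisfying Assumption 1, it is undecidable whether $\mathsf T_i(\delta)=O(\log\log(1/\delta))$, even when $N=3$.*

*Proof.* It is undecidable whether two rational square matrices $Q_1,Q_2$ have joint spectral radius at most one [21]. Choose a rational $\epsilon\in(0,1)$ with $\epsilon\|Q_p\|_F<1/2$ for $p=1,2$. Set
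$$A_1=-A_2=I/2,\quad B_1=B_2=\epsilon I,\quad A_3=0,\quad B_3=I,\quad(K_1,K_2,K_3)=(Q_1,Q_2,0).$$
Assumption 1 holds. Under plant 3 without noise, applying controller 3 at state $x$ makes both wrong residuals have norm $\|x\|/2$ at the next step. With the triangular form of (2), this gives $\Gamma_3=2\log^+\hat\rho(Q_1,Q_2)$. Now apply Theorem 7. ∎

## 5 Conclusion

At high confidence, the time needed to identify a plant by switching is governed by how fast switching can destabilize it in directions where the models disagree. We characterized the doubly logarithmic regime and found its exact constant. Generically, that constant is $1/(2\log\hat\rho_i)$, and the resulting formula is accurate to a bounded number of steps.

Two questions remain. Our additive constants depend on the collection, and we have not optimized them in $N$ or in the dimensions. Also, when $\min_k\rho_{ik}=1$, we only place the optimal time between a power of $\log(1/\delta)$ and $\log(1/\delta)$ itself.

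## A Proof of Proposition 4

**Part (a).** Under plant $k$, the estimation error $\epsilon_t=x_t-\hat x_t^k$ satisfies
$$\epsilon_{t+1}=(A_k-J_kC_k)\epsilon_t+w_t-J_k\eta_t,\qquad r_t^k=C_k\epsilon_t+\eta_t .$$
Thus $r^k$ is a linear function of $(x_1,w,\eta)$ alone. By stability, this map has norm bounded uniformly in the horizon. Hence $R_k(t)\le C\|\xi_{0:t}\|^2$ under plant $k$.

The map also has a uniformly bounded right inverse. Indeed, any prescribed sequence $r$ is produced by $x_1=0$, $\eta_t=r_t$ and $w_t=J_kr_t$. Therefore
$$cI\preceq\Sigma_{k,t}\preceq CI.\tag{8}$$
The two inequalities in (a) follow.

The $\sigma$-field $\mathcal F_t$ is generated by the seed, $u_{1:t}$ and $r^k_{1:t}$. Under plant $k$ these three are independent. For fixed seed and $u$, the map $y_{1:t}\mapsto r^k_{1:t}$ translates each $y_n$ by a function of the earlier outputs, so it preserves volume. The conditional density of $y_{1:t}$ under plant $k$ is therefore
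$$(2\pi)^{-td_y/2}e^{-\ell_k(t)}.\tag{9}$$
This identifies the likelihood ratio.

**Part (b).** Let $\mathcal N(\mu_t^k,S_t^k)$ be the law of $y_t$ given $\mathcal F_{t-1}$ under plant $k$. By (8), $S_t^k\preceq CI$. Put $\Delta_t=\mu_t^i-\mu_t^k$ and $V_t=\sum_{n\le t}\|\Delta_n\|^2$. The Hellinger affinity of the two conditional laws is at most
$$\exp\!\big(-\tfrac14\Delta_t^\top(S_t^i+S_t^k)^{-1}\Delta_t\big)\le e^{-\theta\|\Delta_t\|^2}$$
for a constant $\theta>0$. Hence $\exp(-\Lambda_{ik}(t)/2+\theta V_t)$ is a $\Pr_i$-supermartingale starting at one. Cauchy–Schwarz gives
$$\mathbb E_ie^{-\Lambda_{ik}(t)/4}\le(\mathbb E_ie^{-\theta V_t})^{1/2}.$$

Let $(\mathcal G_ka)_t=\sum_{h=1}^{t-1}C_kA_k^{h-1}B_ka_{t-h}$ and $\nu^k=y-\mathcal G_ka$. The residual $r^k$ is linear in $(y,a)$ and vanishes when $\nu^k=0$. The innovation $y_t-\mu_t^k$ is $r_t^k$ minus a fixed linear function of the earlier residuals. So $y-\mu^k=W_k\nu^k$, where $W_k$ is deterministic and block lower triangular with identity diagonal blocks. It follows that
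$$\Delta=W_k(\mathcal G_i-\mathcal G_k)a+(W_k-W_i)\nu^i .$$

Let $h$ be the first index with $\Theta=C_iA_i^{h-1}B_i-C_kA_k^{h-1}B_k\ne0$. Let $\mathcal H_n$ be generated by the seed, $x_1$, the entire sequences $w$ and $\eta$, and $u_{1:n}$. Under plant $i$, the sequence $\nu^i$ is $\mathcal H_0$-measurable, and $a_n-u_n$ is $\mathcal H_{n-1}$-measurable. Hence $\Delta_{n+h}-\Theta u_n$ is $\mathcal H_{n-1}$-measurable. Applying Lemma 1 conditionally for $n=t-h,\dots,1$ yields
$$\mathbb E_ie^{-\theta V_t}\le(1+2\theta\sigma_u^2\|\Theta\|_F^2)^{-(t-h)/2}.$$

**Part (c).** Changing measure on each event $\{\tau=t\}$ gives
$$\Pr\nolimits_i(\tau<\infty,\ \hat\imath=i,\ \Lambda_{ik}(\tau)<L/2)\le e^{L/2}\Pr\nolimits_k(\tau<\infty,\ \hat\imath=i)\le\sqrt\delta .$$
Outside an event of probability at most $\delta+(N-1)\sqrt\delta$, we thus have $\tau<\infty$ and $\Lambda_{ik}(\tau)\ge L/2$ for all $k\ne i$. Now use the upper bound in (a). ∎

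## B Proof of Theorem 5

Let $\Gamma$ denote the limit superior. We may assume $\Gamma>0$. Fix $\alpha>0$ with $\|X_p\|\le e^\alpha$ for all $p$, and let $0<\epsilon<\min(1,\Gamma/2)$. In this appendix, $C$ depends only on $\alpha$ and $q$.

Call a word $\beta$ of length $n\ge1$, with $Y=X(\beta)$, *good* if all of the following hold.

- We have $d\le e^{\epsilon n}$.
- We have $\operatorname{im}Y\cap\ker Y=\{0\}$.
- The nonzero eigenvalues of $Y$ can be partitioned into clusters, with eigenvalues of equal modulus in the same cluster, so that the spectral projection $\Pi$ of each cluster satisfies
$$\text{(I)}\quad\|Y\Pi\|\le e^{\epsilon n}\min_{\lambda\in\text{cluster}}|\lambda|\qquad\text{or}\qquad\text{(II)}\quad\|Y\Pi\|\le e^{-n/\epsilon}.$$

The second condition implies $Y=\sum_\Pi Y\Pi$, where the sum is over these clusters.

**Step 1: Under any shift-invariant probability measure on $[N]^{\mathbb N}$, almost every $\omega$ has a good prefix.**

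Put $Y_n=X(\omega_{1:n})$. Choose a prefix $\pi$ of $\omega$ such that the rank of $Y_n$ is constant for $n\ge|\pi|$. Then $\ker Y_n=\ker X(\pi)$ for these $n$. Suppose $n\ge|\pi|$ is a return time of $\omega$ to the cylinder of $\pi$. Then $Y_{n+|\pi|}=X(\pi)Y_n$ has the same rank as $Y_n$, so $\operatorname{im}Y_n\cap\ker Y_n=\{0\}$.

By the subadditive ergodic theorem, the limits
$$\chi_j=\lim_n\tfrac1n\log\|\wedge^jY_n\|\in[-\infty,\infty)$$
exist almost surely. Set $\chi_0=0$, and let $r$ be the largest index with $\chi_r>-\infty$. Then $\chi_j$ is finite for all $j\le r$.

We apply Proposition 3 to the first-return map of each cylinder of positive measure, and to each cocycle induced on it by $\wedge^1Y_n\otimes\cdots\otimes\wedge^jY_n$ for $1\le j\le d$. These are countably many applications. The first return time is integrable by Kac's lemma, so the induced cocycles are integrable. By Birkhoff's theorem, the $m$th return time divided by $m$ has a finite positive limit.

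Norms and spectral radii are multiplicative under tensor products, and the spectral radius never exceeds the norm. Thus almost every $\omega$ has a subsequence of return times to $\pi$ along which
$$\tfrac1n\log\rho(\wedge^jY_n)\to\chi_j\qquad\text{for all }j\le r.$$
For $j>r$ the same convergence is automatic. Order the singular values $\sigma_j$ and the eigenvalue moduli $|\lambda_j|$ of $Y_n$ decreasingly. Along the subsequence, $\frac1n\log\sigma_j$ and $\frac1n\log|\lambda_j|$ then have the same limit $\theta_j$. This limit is $\chi_j-\chi_{j-1}$ for $j\le r$, and $-\infty$ otherwise.

Let $\theta$ be a real number different from all $\theta_j$. Uniformly on the circle $|z|=e^{\theta n}$,
$$\|(I-Y_n/z)^{-1}\|=\frac{\prod_{j<d}\sigma_j(I-Y_n/z)}{|\det(I-Y_n/z)|}\le\prod_{j\le d}\frac{1+\sigma_j/|z|}{\big|1-|\lambda_j|/|z|\big|}=e^{o(n)} .$$
Choose a finite grid of such $\theta$ with spacing at most $\epsilon/2$, running from below $-1/\epsilon-1$ to above $\alpha$. The corresponding circles cut the spectrum into clusters. Integrating over the boundary of each region gives
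$$Y_n\Pi=\frac1{2\pi\mathrm i}\oint(I-Y_n/z)^{-1}\,dz .$$
The eigenvalue zero contributes nothing, because $\operatorname{im}Y_n\cap\ker Y_n=\{0\}$. Hence $\|Y_n\Pi\|$ is at most $e^{o(n)}$ times the outer radius of the region. For large $n$ in the subsequence, the annuli satisfy (I) and the inner disk satisfies (II).

**Step 2: Every word of sufficiently large length $n$ is a concatenation of good words and at most $\epsilon n$ single letters.**

Parse the word from left to right. Remove a good prefix of the remainder if there is one, and remove a single letter otherwise. Suppose that words of arbitrarily large length $n$ leave more than $\epsilon n$ single letters. Extend each to an infinite sequence, and let $\mu_n$ be the empirical measure of its first $n$ shifts.

Let $\Omega_m$ be the set of sequences with no good prefix of length at most $m$. These sets are open, closed and decreasing, and $\mu_n(\Omega_m)\ge\epsilon-m/n$. A weak limit point $\mu$ of the $\mu_n$ is shift-invariant and satisfies $\mu(\Omega_m)\ge\epsilon$ for all $m$. This contradicts Step 1.

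**Step 3: Selecting large eigenvalues.**

By the definition of $\Gamma$, there are words $v$ of arbitrarily large length $n$ with
$$|f_k(v)|\ge\|c_k\|\|b\|e^{(\Gamma-\epsilon)n}>0\qquad\text{for all }k.$$
Fix one to which Step 2 applies. Write $v=\beta_1\cdots\beta_l$ for its parsing, and put $Y_j=X(\beta_j)$.

Expand each good $Y_j$ into its clusters. This writes $f_k(v)$ as a sum of at most $e^{\epsilon n}$ terms. So for each $k$ there are cluster projections $\Pi_{kj}$, with $\Pi_{kj}=I$ at the single letters, such that
$$c_k^\top(Y_l\Pi_{kl})\cdots(Y_1\Pi_{k1})\,b\ne0,\qquad\prod_j\|Y_j\Pi_{kj}\|\ge e^{(\Gamma-2\epsilon)n}\ge1.\tag{10}$$
Each factor in the product of norms is at most $e^{(\alpha+1)|\beta_j|}$. Hence, for each $k$, the good blocks whose chosen cluster satisfies (II) have total length at most $(\alpha+1)\epsilon n$.

Let $P$ index the good blocks whose chosen cluster satisfies (I) for every $k$. The blocks outside $P$ have total length at most $C\epsilon n$.

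Now split each chosen cluster according to modulus. For each $k$, at least one of the resulting terms of (10) is nonzero. We fix such a term, and let $\varrho_{kj}>0$ be the modulus it selects at the good block $j$. By (I) and (10),
$$\prod_{j\in P}\varrho_{kj}\ge e^{(\Gamma-C\epsilon)n}\qquad\text{for all }k.\tag{11}$$

**Step 4: Repeating the blocks.**

We choose positive integers $e_j$ for the good blocks, and set $e_j=0$ at the single letters. We require that distinct tuples $(\varrho_j)$ of nonzero eigenvalue moduli of the good blocks have distinct products $\prod_j\varrho_j^{e_j}$. This excludes only finitely many hyperplanes. We can therefore also choose an integer $Q$ such that $e_j/Q$ is as close as we wish to $1$ on $P$ and to $0$ elsewhere. By (11), we may arrange that
$$\sum_je_j|\beta_j|\le(1+\epsilon)Qn,\qquad\prod_{j\text{ good}}\varrho_{kj}^{e_j}\ge e^{(\Gamma-C\epsilon)Qn}\quad\text{for all }k.\tag{12}$$

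Define $v_m=\beta_1^{1+me_1}\cdots\beta_l^{1+me_l}$. A good $Y_j$ vanishes on its generalized eigenspace for zero. So for all $m\ge0$,
$$f_k(v_m)=\sum_\zeta p_{k,\zeta}(m)\,\zeta^m,$$
where the $p_{k,\zeta}$ are polynomials and $\zeta$ ranges over the products $\prod_j\lambda_j^{e_j}$ of nonzero eigenvalues of the good blocks.

The numbers $\zeta$ generate a finitely generated subgroup of $\mathbb C^\times$. Multiply $Q$ and all $e_j$ by the order of its torsion subgroup. This preserves our requirements and makes the new group torsion-free, hence free abelian.

Consider the part of the sum with $|\zeta|=\prod_j\varrho_{kj}^{e_j}$. By the choice of the $e_j$, its value at $m=0$ is exactly the nonzero term fixed in Step 3. Thus the largest modulus $\bar\varrho_k$ of a root $\zeta$ with $p_{k,\zeta}\ne0$ is at least $e^{(\Gamma-C\epsilon)Qn}$. Collecting the terms of highest degree $d_k$ at that modulus gives
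$$f_k(v_m)=m^{d_k}\,\bar\varrho_k^{\,m}\,(\psi_k(m)+o(1)),$$
where $\psi_k$ is bounded and $\bar\varrho_k^{\,m}\psi_k(m)$ is a nontrivial linear combination of the sequences $\zeta^m$.

The group algebra of a finitely generated free abelian group is a Laurent polynomial ring, so it has no zero divisors. Hence $\psi=\prod_k\psi_k$ is a nontrivial combination of finitely many, say $h$, geometric sequences with distinct ratios of modulus one. The associated Vandermonde matrix is invertible. Consequently, among any $h$ consecutive integers there is an $m$ at which $|\psi(m)|$ exceeds a fixed positive number. Since all $\psi_k$ are bounded, each $|\psi_k(m)|$ is bounded below at these same $m$.

For all large $m$ in a set with bounded gaps, $\min_k|f_k(v_m)|$ is therefore at least a positive constant times $e^{(\Gamma-C\epsilon)Qnm}$. By (12), $|v_m|\le n+(1+\epsilon)Qnm$. The limit inferior in the theorem is thus at least $(\Gamma-C\epsilon)/(1+\epsilon)$, and the words $v_m$ have the asserted form. Letting $\epsilon\to0$ completes the proof. ∎

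## C Proofs of Proposition 6 and Theorem 7

**Part 1: Correctness.** Under plant $i$, the process $e^{\Lambda_{ki}(t)}$ is a martingale of mean one. By Ville's inequality, it ever reaches $N/\delta$ with probability at most $\delta/N$. The algorithm can return $k$ only on this event.

If $\tau>t$, then $\Lambda_{ik}(t)<\log(N/\delta)$ for some $k\ne i$. Proposition 4(b) and Markov's inequality give $\Pr_i(\tau>t)\le C\delta^{-1/4}e^{-ct}$. In particular, $\tau$ is almost surely finite, and the algorithm is $\delta$-correct.

**Part 2: The stopping time under (7).** Fix $m\ge1$ and put $t=T+2m$. By Proposition 4(b) and (1), the following both hold outside an event of probability $Ce^{-cm}$:

- model $i$ is the leader at all times from $m$ onward;
- $\|\xi_{0:t}\|^2\le Ct$.

The first implies that, for some $n\in\{0,\dots,m\}$, the schedule $\omega^i$ is played without interruption from time $n+1$. If also $\tau>t$, the second and Proposition 4(a) give $R_k(t)\le C(L+t)$ for some $k\ne i$.

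Fix $n$ and $k$. Consider the modified rule, driven by the same noise, that follows the algorithm through time $n$ and then plays $\omega^i$ unconditionally. It agrees with the algorithm on the event just described for this $n$. Since $n+T+m\le t$, we may apply (4), (7) and Lemma 1. Under the modified rule,
$$\Pr\nolimits_i\big(R_k(t)\le C(L+t)\big)\le C\sqrt{\frac{L+T+2m}{\kappa(L+T)e^{\kappa m}}}\le C\sqrt m\,e^{-\kappa m/2}.$$
Summing over $n$ and $k$ gives $\Pr_i(\tau>T+2m)\le Ce^{-cm}$. This proves Proposition 6.

**Part 3: The upper bound in Theorem 7.** Suppose $\Gamma_i>0$, and fix $0<\gamma<\gamma'<\Gamma_i$. Let $v^{(n)}$ attain the maximum in (6). Because the limit exists, $\min_kD_{ik}(v^{(n)})\ge e^{\gamma'n}$ for all large $n$. Set
$$T=\lceil\gamma^{-1}\log L\rceil,\qquad\omega^i=v^{(T)}v^{(2T)}v^{(4T)}\cdots .$$
A prefix of length $t\ge T$ contains a complete block of length at least $\max(T,t/4)$. By (5),
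$$\min_kD_{ik}(\omega^i_{1:t})\ge c\,e^{\gamma T}e^{(\gamma'-\gamma)t/4}\ge cL\,e^{(\gamma'-\gamma)t/4}.$$
For small $\delta$ we have $T\le L$, so (7) holds with $\kappa$ independent of $\delta$. Thus $\mathbb E_i\tau\le\gamma^{-1}\log L+O(1)$ for each fixed $\gamma$.

Let $\gamma$ increase to $\Gamma_i$ sufficiently slowly as $\delta\to0$. The bound does not involve the other schedules, so this can be done for all $i$ at once.

**Part 4: The lower bound in Theorem 7.** Let $\gamma>\Gamma_i$ and $t=\lfloor\gamma^{-1}\log L\rfloor$. By (1), (3) and (6), under any switching rule and with probability at least $1-e^{-t}$,
$$t+\min_{k\ne i}R_k(t)\le Ct\,e^{(\Gamma_i+o(1))t}=o(L).$$
Each $R_k$ is nondecreasing. Proposition 4(c) therefore gives $\Pr_i(\tau\le t)\to0$, uniformly over $\delta$-correct strategies. Hence $\liminf\mathsf T_i(\delta)/\log L\ge1/\gamma$. Let $\gamma$ decrease to $\Gamma_i$. ∎

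## D Proof of Theorem 8

Fix $k\ne i$ and let $m(n)=\max_{|v|=n}\|\overline M(v)\|$. The state $z_t$ stays in $\mathcal R$, and $\mathcal Oz_t$ depends only on its class modulo $\mathcal R\cap\mathcal U$. Unrolling (2) and applying Young's convolution inequality gives, for every switching rule,
$$R_k(t)\le C\Big(1+\sum_{n<t}m(n)\Big)^2\|\xi_{0:t}\|^2 .\tag{13}$$
Taking expectations for fixed words shows that $\Gamma_i\le2\log^+\rho_{ik}$.

**Part (a).** The first inequality follows from this bound. For the second, note that $\mathcal R$ is spanned by the ranges of finitely many matrices $M(\alpha)E_p$. Likewise, $\mathcal U$ is the common kernel of finitely many matrices $\mathcal OM(\beta)$. Maximizing over these finite sets,
$$\|\overline M(v)\|\le C\max_{\alpha,\beta,p}\|\mathcal OM(\alpha v\beta)E_p\|\qquad\text{for every }v.$$
The matrix on the right is a block of $\mathcal T_{ik}(p\,\alpha v\beta\,1)$. Since $m(n)\ge\rho_{ik}^n$, for each $x>0$ some word of length $x/(2\log\rho_{ik})+O(1)$ has $D_{ik}\ge ce^x$. Concatenate these words over $k$, apply (5), and let $x\to\infty$.

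**Parts (b) and (c).** Suppose $\rho_{ik}\le1$. Then $\Gamma_i=0$. By Proposition 2(b), (13) and (1), we have $t+R_k(t)\le Ct^{2d+1}$ with probability at least $1-e^{-t}$. Take $t$ to be a sufficiently small multiple of $L^{1/(2d+1)}$. Proposition 4(c) then shows that $\tau>t$ with probability tending to one.

If $\rho_{ik}<1$, the sum in (13) is bounded, and the same argument gives $\mathsf T_i(\delta)\ge cL$. Proposition 6 gives the matching upper bound. Finally, the triangular form of $M_p$ implies $\rho_{ik}\le\max\{\hat\rho_i,\rho(A_k-J_kC_k)\}$.

**Part (d).** If $z=(x,\check x,\hat x)$ satisfies $\mathcal Oz=0$, then $M_p$ updates the pair $(\hat x,\check x)$ by the matrix $\widetilde A_k^{(p)}$. Apply this to a complex eigenvector of $M_p|_{\mathcal U}$ with eigenvalue $\lambda$. Either $(\hat x,\check x)\ne0$, or else $x\ne0$, $C_ix=0$ and $A_ix=\lambda x$. We conclude:

> $(\ast)$ Every eigenvalue of $M_p|_{\mathcal U}$ is an eigenvalue of $\widetilde A_k^{(p)}$ or an unobservable eigenvalue of $(C_i,A_i)$.

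In particular, $M_k|_{\mathcal U}$ is stable.

Next, let a row vector $\psi=(\psi_1,\psi_2,\psi_3)$ annihilate $\mathcal R$ and satisfy $\psi M_k=\lambda\psi$ with $|\lambda|>1$. Stability of $A_k-J_kC_k$ gives $\psi_3=0$. From $\psi E_k=0$ we get $\psi_1=0$, and then $\psi_2G_k=0$. The eigenvalue equation now gives $\psi_2F_k=\lambda\psi_2$. Hence $(0,\psi_2)\widetilde A_k^{(k)}=\lambda(0,\psi_2)$, which forces $\psi_2=0$.

So $M_k$ has no eigenvalue of modulus above one on $\mathcal R\cap\mathcal U$ or modulo $\mathcal R$. Every such eigenvalue of $\widetilde A_i^{(k)}$ is therefore an eigenvalue of $\overline M_k$. ∎

## E Proof of Theorem 9

**Step 1: Regularity is generic.** It suffices to show that each requirement follows from the non-vanishing of a nonzero polynomial in the data. This is standard for observability and invertibility. The eigenvalue condition holds whenever $\widetilde A_i^{(1)}$ has simple spectrum and a different trace from $\widetilde A_k^{(1)}$.

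Irreducibility holds if some fixed finite set of products spans all matrices, so one example suffices. Take $B_i=e_{d_x}e_1^\top$ and $C_i=e_1e_{d_x}^\top$. The other data can be chosen so that $\widetilde A_i^{(1)}$ is the adjacency matrix $X$ of the path through the coordinates of $s$ in order, and $\widetilde A_i^{(2)}=X+ee^\top$, where $e$ is the last coordinate vector. Since $e$ is cyclic for the symmetric matrix $X$, the matrices $X^jee^\top X^l$ span all matrices.

**Step 2: One word exposes the state to all wrong models.** From now on, model $i$ is regular and $\hat\rho_i>1$. Fix $k\ne i$. The projection of $\mathcal U$ onto the $s$-coordinates is invariant under all $\widetilde A_i^{(p)}$, so it is zero or the whole space. In the second case, every eigenvalue of each $\widetilde A_i^{(p)}$ would be an eigenvalue of $M_p|_{\mathcal U}$. This contradicts $(\ast)$ and regularity. Hence $\mathcal U\subseteq\{s=0\}$.

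We now use the usual construction of a single observing path for invertible switched systems (cf. [22]). Let
$$\mathcal U_k(v)=\{z:\ \mathcal OM(v')z=0\text{ for every proper prefix }v'\text{ of }v\}.$$
Suppose some $z\in\mathcal U_k(v)$ has $s\ne0$. By invertibility, $M(v)z$ also has nonzero $s$-component, so it is not in $\mathcal U$. Some extension of $v$ therefore strictly reduces $\dim\mathcal U_k(v)$. No extension enlarges any of these spaces.

After finitely many extensions, we obtain a word $v_*$ with $\mathcal U_k(v_*)\subseteq\{s=0\}$ for all $k\ne i$. By linear algebra, playing $v_*$ without noise from any state $(s,\hat x^k)$ produces residual energy at least $c\|s\|^2$.

**Step 3: The upper bound.** We construct $\omega^i$ along the noise-free trajectory from $s_1=(e_1,0)$. By Proposition 2(a), at every state some letter multiplies $|s|_*$ by $\hat\rho_i$. Call it *greedy*. By invertibility, playing $v_*$ multiplies $|s|_*$ by at least some $c_*>0$. Choose an integer $b\ge1$ with $c_*\hat\rho_i^{\,b}\ge2$.

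The schedule begins with $T_0=\lceil\log L/(2\log\hat\rho_i)\rceil$ greedy letters. It then alternates forever between $v_*$ and $b$ greedy letters. Number the copies of $v_*$ by $j=0,1,\dots$. Copy $j$ starts with $\|s\|\ge c\,2^j\sqrt L$.

The residual sequence of this trajectory is one column of $\mathcal T_{ik}$. With $T=T_0+|v_*|$, Step 2 therefore gives
$$\min_{k\ne i}D_{ik}(\omega^i_{1:T+m})\ge cL\,4^{\lfloor m/(b+|v_*|)\rfloor}.$$
Since $T\le CL$, condition (7) holds with a constant $\kappa$. Hence $\mathbb E_i\tau\le T_0+C$.

**Step 4: The lower bound.** Let $Z=1+\sum_{n\ge0}\hat\rho_i^{-n}\|\xi_n\|$, which has finite mean. By Proposition 2(a), every switching rule satisfies $\|s_t\|+\|\xi_t\|\le C\hat\rho_i^{\,t}Z$. The estimators are stable filters of $(y,a)$. Thus
$$R_k(t)\le C\mathcal E(t),\qquad t+\mathcal E(t)\le C\hat\rho_i^{\,2t}Z^2 .\tag{14}$$
On the event of Proposition 4(c), we obtain $2\tau\log\hat\rho_i\ge\log L-2\log Z-C$. Therefore
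$$2\log\hat\rho_i\cdot\mathbb E_i\tau\ge(1-N\sqrt\delta)\log L-2\,\mathbb E\log Z-C\ge\log L-O(1).$$

**Step 5: Energy.** For the schedule of Step 3, (14) gives $\mathcal E(\tau)/L\le C\hat\rho_i^{\,2(\tau-T)}Z^2$. This is bounded in probability by Proposition 6.

Conversely, consider any $\delta$-correct strategy. By Proposition 4(c) and (14), with probability tending to one, either $\mathcal E(\tau)\ge cL$ or $\tau\ge n:=\lfloor cL\rfloor$. Applying Lemma 1 successively to the observation noises gives
$$\mathbb E_i\,e^{-\sum_{t\le n}\|y_t\|^2}\le(1+2\sigma_\eta^2)^{-n/2}.$$
So $\mathcal E(n)$ is at least a constant multiple of $n$ with probability tending to one. This covers the second case. ∎

## F Proof of Proposition 10

Let $\mathcal B=\{\|y_n\|\le\epsilon,\ \|u_n\|\le1\text{ for all }n\le t\}$. Take $\epsilon=1$ if the controllers are static or $\{F_p\}$ has joint spectral radius below one. Otherwise take $\epsilon=(2+\max_p\|F_p\|)^{-t}$.

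In either case, $\check x_n$ and $a_n$ are bounded by a constant on $\mathcal B$, under any switching rule. The same then holds for all residuals. By (8) and (9), for every seed and under every plant, the density of $(y,u)_{1:t}$ is at least $e^{-Ct}$ on $\mathcal B$.

The event $\mathcal D=\{\tau\le t,\ \hat\imath=i\}$ is determined by the seed and $(y,u)_{1:t}$. For any $k\ne i$,
$$3\delta\ge\Pr\nolimits_i(\mathcal D^c)+\Pr\nolimits_k(\mathcal D)\ge e^{-Ct}\operatorname{vol}(\mathcal B)\ge e^{-C't}\epsilon^{d_yt}.$$
Taking logarithms gives $L=O(t)$ for the first choice of $\epsilon$, and $L=O(t^2)$ for the second. ∎
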